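# Width–Information Scaling Laws for a Bottlenecked Bigram Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling laws for random-feature models describe representations that know nothing about the data. We ask how much a representation must know in order to do better. In the Zipfian bigram model of Enoch and Dohmatob, with vocabulary size $d$, width $N$ and exponent $\alpha$, we let the learner choose its embedding among $e^b$ arbitrary tables prepared in advance. For $b=0$, no design saves more than two dimensions over a Gaussian table. For sublinear widths and $b\ge N$, a fully useful dimension costs asymptotically $(1-\alpha)\log(d/N)$ nats if $\alpha<1$, and $\log\log(d/N)$ nats if $\alpha=1$. If $\alpha>1$, the cost does not depend on the vocabulary: the gap to the optimal embedding is of order $N^{1-\alpha}e^{-\alpha b/N}$, and the random-features law remains optimal exactly when $b=o(N)$.

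## 1 Introduction

A model can be limited both by the size of its representation and by how well that representation fits the data. Solvable models usually isolate the first limit by drawing the representation at random. Enoch and Dohmatob (2026) do this for next-token prediction with Zipfian frequencies. They obtain explicit laws for the regret as a function of the embedding width, and leave learned embeddings for future work.

In their model, the best embedding against the worst transition matrix gives a private coordinate to each of the $N$ most frequent tokens. Naming those tokens takes about $N\log(d/N)$ nats, while a random embedding uses none. What lies between these extremes? Could a well-designed fixed table already improve on the random one? If not, how much information buys a given improvement? The answers change at the critical exponent $\alpha=1$.

### 1.1 Contributions

**– An information axis.** We define the minimax regret at width $N$ when the embedding carries $b$ nats about the language. Tables have arbitrary real entries, so our lower bounds cover codes, frames, hashes and trained embeddings alike.

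**– Scaling laws in width and information.** For $\alpha\le1$ we find the price of a dimension with its exact constant. For $\alpha>1$ we determine the gap to the optimum up to constant factors. We also locate the budget at which the random-features law stops being optimal, when $\alpha>1$ or $N\asymp d$.

**– A sharp answer at zero information.** For every frequency profile, a Gaussian table of width $N+2$ is at least as good, in the minimax sense, as any data-independent table of width $N$. The number two cannot be reduced.

### 1.2 Related work

**Random features and sketching.** The bias term of Enoch and Dohmatob (2026) is also the mean squared error of a randomized low-rank approximation. Dereziński et al. (2020) derive the same fixed-point formula, with an error bound when the stable rank exceeds the sketch size. Halko et al. (2011) give an upper bound for every spectrum. Epperly and Webber (2026) make that bound tight in the worst case and prove that rotation-invariant sketches are minimax optimal. Their lower bound lets the adversary rotate the input, which makes every full-rank sketch behave like a Gaussian one (see also Yang, 2026). Our adversary can only relabel tokens, and our sketch may depend on the input. Haikin et al. (2017) raise a related extremality question for frames under random erasures.

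**Filters and perfect hashing.** Our construction adapts approximate membership by hashing (Carter et al., 1978), used for language models by Talbot and Brants (2008). Excluding selected keys from the false positives is studied by Reviriego et al. (2021). Bercea et al. (2022) and Guo and Li (2026) prove space lower bounds for weighted and lossy membership testing. These bounds concern structures that answer a query for each key separately. Here a least-squares readout can cancel interference between tokens, so the converse needs a different argument.

**Learned sketches.** Hsu et al. (2019) and Aamand et al. (2019) quantify the benefit of a heavy-hitter oracle for Zipfian frequency estimation. Indyk et al. (2019) learn sketches for low-rank approximation. We know of no earlier trade-off between sketch width and the amount of information learned for the present objective.

## 2 Theoretical Setup

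A language on $[d]$ consists of a permutation $\sigma$ and a row-stochastic matrix $\Pi$ with rows $\pi_1,\dots,\pi_d$. Token $\sigma(i)$ has frequency $p_i$, where $p_1\ge\dots\ge p_d>0$ sum to one. The profile $p$ is known, but $\sigma$ and $\Pi$ are not. Logarithms are natural. Only Theorem 4 uses the following assumption.

**Assumption 1 (Zipf marginals).** For a fixed $\alpha>0$, $p_i=i^{-\alpha}/H_{d,\alpha}$, where $H_{d,\alpha}=\sum_{k\le d}k^{-\alpha}$.

### 2.1 The Bottlenecked Bigram Model

Let $1\le N<d$. A table $\Omega\in\mathbb R^{d\times N}$ with rows $\omega_1,\dots,\omega_d$ has regret
$$
R(\Omega;\sigma,\Pi):=\min_{\Theta\in\mathbb R^{N\times d}}\sum_{i=1}^d p_i\,\|\Theta^\top\omega_{\sigma(i)}-\pi_{\sigma(i)}\|^2 .
$$
This is the unnormalized excess loss of Enoch and Dohmatob with population frequencies in place of empirical ones.

For a vector $q\ge0$ with $s$ positive entries, and for $0<x<s$, define
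$$
F_q(t):=\sum_i\frac{q_i}{q_i+t},\qquad F_q(\nu_q(x))=x,\qquad B_q(x):=x\,\nu_q(x).
$$
Set $B_q(0)=\sum_iq_i$ and $B_q(x)=0$ for $x\ge s$. We omit the subscript when $q=p$. If all rows satisfy $\|\pi_i\|^2=A$, the random-features law states that the regret is approximately $A\,B(N)$.

We also use the tail mass $T(k):=\sum_{i>k}p_i$, interpolated linearly between integers and equal to zero beyond $d$. It is convex and nonincreasing.

### 2.2 An Information-Constrained Embedding

A *menu of budget $b\ge0$* is a list of $J\le e^b$ tables, possibly random, drawn independently of the language. The learner sees the language and picks a table. Define
$$
r_d(N,b):=\inf_{\text{menus}}\ \sup_{\sigma,\Pi}\ \mathbb E\min_{j\le J}R(\Omega_j;\sigma,\Pi).
$$
Always $r_d(N,b)\ge T(N)$, with equality once $b\ge\log\binom dN$. We define the *effective width* $K=K_d(N,b)\in[0,N]$ by
$$
T(K)=r_d(N,b).
$$
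It is the width a fully informed embedding would need to reach the same regret.

Fixing the collision probability $A$ essentially rescales the problem. If $r^A_d$ denotes the same quantity with $\Pi$ restricted to $\|\pi_i\|^2=A$, then
$$
\Big(A-\frac{1-A}{d-1}\Big)\,r_d(N,b)\le r_d^A(N,b)\le A\,r_d(N,b).\tag{1}
$$
These facts are proved in Appendix A.1.

## 3 Main Results

### 3.1 Bounds for Arbitrary Frequencies

We begin with tables that know nothing about the language.

**Proposition 1.** *Let $g(N)$ be the worst-case expected regret of a table with iid standard Gaussian entries. For every $p$,*
$$
\boxed{\,B(N+1)\le r_d(N,0)\le g(N)\le B(N-1).\,}
$$
*In particular, $g(N+2)\le r_d(N,0)$.*

Both shifts are sharp. Take $N\ge3$, $p_1=1-\varepsilon$ and all other frequencies equal, and let $d\to\infty$ and then $\varepsilon\to0$. For $x>1$, $B(x)/\varepsilon\to x/(x-1)$. Hashing into $N$ equal buckets gives regret
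$$
1-\frac{p_1^2}{p_1+\varepsilon/N}\sim\varepsilon\,\frac{N+1}{N}.
$$
A Gaussian table gives
$$
\varepsilon+\mathbb E\frac{p_1}{1+p_1\chi_N^2/\varepsilon}\sim\varepsilon\,\frac{N-1}{N-2}.
$$

Since $F(t)\le k+T(k)/t$, the upper bound also implies the estimate $g(N)\le\frac{N-1}{N-1-k}T(k)$, for $k\le N-2$, of Halko et al. (2011).

The next result limits what information can buy. Its three parts serve for small, intermediate and large budgets.

**Proposition 2.** *The following hold for every $p$ and $b\ge0$.*

*(a) If $0\le q\le p$ is nonincreasing and has $m$ positive entries, then*
$$
r_d(N,b)\ge B_q(N+1)-q_1\sqrt{mb/2}.
$$

*(b) If $m$ is an integer with $N\le m<d/2$, and $\zeta>1$, then*
$$
r_d(N,b)\ge T(x)-Np_m,\qquad x:=\frac{1}{\log\zeta}\Big[b+\sum_{i\le m}\log\Big(1+\frac{\zeta Np_i}{T(2m)}\Big)\Big].
$$

*(c) If $M$ is an integer with $N\le M\le d$, then*
$$
r_d(N,b)\ge T(N)+p_M\Big[N\log\frac{M}{4N}-\frac{T(N)}{p_N}-b\Big].
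$$

The same bounds hold for any learning rule whose output satisfies $I(\sigma;\Omega)\le b$, when $\sigma$ is uniform and $\Pi=I$.

One construction supplies all the matching upper bounds. Let $p^{(k)}$ be $p$ with its first $k$ entries set to zero.

**Proposition 3.** *For integers $1\le k\le N$ and $k\le M\le d$,*
$$
r_d(N,b)\le B_{p^{(k)}}\big((N-k-1)_+\big)+\frac{2k}{M}T(M)+\exp\Big(-\tfrac12e^{\,b-k\log(e^2M/k)}\Big).
$$
*The first term is at most $T(k)$.*

### 3.2 Sketch of Proof of the Lower Bounds

Complete proofs are in the appendix. The regret reduces to $\sum_ip_i(1-h_i)$, where the leverage scores $h_i\in[0,1]$ sum to at most $N$. A good table therefore concentrates its leverage on frequent tokens. We fix an arbitrary table and show that few labelings $\sigma$ allow this.

The main device is to lower the weight of a frequent token until it equals that of a rarer one. Under a random labeling the two tokens are then interchangeable. The rarer tokens share at most $N$ units of leverage, so the frequent token cannot expect much more than its share.

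Applied to one token, this gives the lower bound of Proposition 1, and a martingale inequality extends it to part (a). Applied to many tokens at once, it bounds the principal minors of the projection matrix, which gives part (b). For part (c) we equalize the top $M$ weights and compare two determinants.

### 3.3 Explicit Scaling Laws

**Theorem 4.** *Under Assumption 1, let $d\to\infty$ with $N/\log d\to\infty$ and $\limsup N/d<1$.*

*(i) **(Sub-critical Zipf exponent.)** If $\alpha<1$, $N=o(d)$ and $b\ge N$, then*
$$
\boxed{\,K_d(N,b)\sim\min\Big\{N,\ \frac{b}{(1-\alpha)\log(d/N)}\Big\}.\,}
$$

*(ii) **(Critical Zipf exponent.)** If $\alpha=1$, $N=o(d)$ and $b\ge N$, then*
$$
\boxed{\,K_d(N,b)\sim\min\Big\{N,\ \frac{b}{\log\log(d/N)}\Big\}.\,}
$$

*(iii) **(Super-critical Zipf exponent.)** If $\alpha>1$, put $c_\alpha=\log4+\alpha/(\alpha-1)$. For $0\le b\le N(\log(d/N)-c_\alpha)$,*
$$
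\boxed{\,r_d(N,b)-T(N)\asymp N^{1-\alpha}e^{-\alpha b/N},\,}
$$
*with constants depending only on $\alpha$.*

*(iv) **(Range of optimality of random features.)** If $\alpha>1$, or if $N\asymp d$, then $r_d(N,b)\sim B(N)$ if and only if $b=o(N)$.*

In terms of regret, part (i) gives $1-r_d\sim(K/d)^{1-\alpha}$, and part (ii) gives $H_{d,1}r_d=\log(d/K)+o(1)$. In both regimes the effective width grows linearly with the budget until it reaches $N$. A bounded number of nats per dimension yields only $K=o(N)$.

The price in (i) and (ii) is asymptotic to $\log\frac{T(N)}{Np_N}$. The learner need not identify a frequent token. It only has to separate that token from all but a fraction of about $Np_N/T(N)$ of the tail.

In (iii), a filter with $b/N$ nats per key has a false-positive rate near $e^{-b/N}$, yet the gap decays like $e^{-\alpha b/N}$. For one extra nat per dimension, the learner can exclude all false positives up to a rank of order $Ne^{b/N}$. The lower bound shows that no real-valued table improves this exponent.

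### 3.4 Polynomial Scaling of the Embedding Dimension

For the widths $N\sim\gamma d^\beta$ considered by Enoch and Dohmatob, with $0<\beta<1$, the theorem gives the following budgets.

| Exponent | Goal | Nats per dimension |
|---|---|---|
| $\alpha<1$ | $K\sim N$ | $\sim(1-\alpha)(1-\beta)\log d$ |
| $\alpha=1$ | $K\sim N$ | $\sim\log\log d$ |
| $\alpha>1$ | $r_d\le(1+\varepsilon)T(N)$, fixed $\varepsilon\in(0,1)$ | $\alpha^{-1}\log(1/\varepsilon)+O(1)$ |

By comparison, listing the $N$ most frequent tokens costs about $(1-\beta)\log d$ nats per dimension. For $\beta=1$ and $\gamma<1$, a budget of order $N$ suffices to reach the optimum, and this order is necessary for any constant-factor gain over random features.

## 4 Concluding Remark

The random-features law is, to within one unit of width, the best that any table can guarantee without seeing the data. Improving on it takes information, at a price per dimension that is logarithmic, doubly logarithmic or constant in $d/N$ according to the Zipf exponent.

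**Future Directions.** We do not determine the constant in Theorem 4(iii), or the effective width for $b<N$ in parts (i) and (ii). Our results concern population squared loss and worst-case transitions, and our construction searches its menu exhaustively. Finite samples, structured transitions and efficient selection remain to be studied.

## References

- A. Aamand, P. Indyk, A. Vakilian (2019). (Learned) frequency estimation algorithms under Zipfian distribution. arXiv:1908.05198.
- I. Bercea, J. B. T. Houen, R. Pagh (2022). Daisy Bloom filters. arXiv:2205.14894.
- L. Carter, R. Floyd, J. Gill, G. Markowsky, M. Wegman (1978). Exact and approximate membership testers. STOC.
- M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.
- J. Enoch, E. Dohmatob (2026). Exact scaling laws for a random-features bigram model. arXiv:2610.19281.
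- E. N. Epperly, R. J. Webber (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
- A. Guo, J. Li (2026). Hallucination is a consequence of space-optimality: a rate-distortion theorem for membership testing. arXiv:2602.00906.
- M. Haikin, R. Zamir, M. Gavish (2017). Random subsets of structured deterministic frames have MANOVA spectra. PNAS 114.
- N. Halko, P.-G. Martinsson, J. A. Tropp (2011). Finding structure with randomness. SIAM Review 53.
- C.-Y. Hsu, P. Indyk, D. Katabi, A. Vakilian (2019). Learning-based frequency estimation algorithms. ICLR.
- P. Indyk, A. Vakilian, Y. Yuan (2019). Learning-based low-rank approximations. NeurIPS.
- P. Reviriego, A. Sánchez-Macián, S. Walzer, P. C. Dillinger (2021). Approximate membership query filters with a false positive free set. arXiv:2111.06856.
- D. Russo, J. Zou (2016). Controlling bias in adaptive data analysis using information theory. AISTATS.
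- D. Talbot, T. Brants (2008). Randomized language models via perfect hash functions. ACL.
- Y. Yang (2026). When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805.

# Appendix

## A Proof of Main Results

### A.1 Preliminaries

**Step 1: Reduction to leverage scores.** Let $W$ have rows $w_i=\omega_{\sigma(i)}$. For $q\ge0$, put $D_q=\operatorname{diag}(q)$. Let $P$ be the orthogonal projector onto the column space of $D_q^{1/2}W$, and let $h_i=P_{ii}$. Define
$$
R_q(W):=\min_\Theta\sum_iq_i\|\Theta^\top w_i-e_i\|^2=\sum_iq_i(1-h_i).
$$
This is nondecreasing in $q$. Write $R=R_p$ and $D=D_p$. Since $0\le h_i\le1$ and $\sum_ih_i\le N$, we have $T(N)\le R\le1$. One-hot rows for the top $N$ tokens, with zero rows elsewhere, attain $T(N)$.

If $\Pi_\sigma$ has rows $\pi_{\sigma(i)}$, then
$$
R(\Omega;\sigma,\Pi)=\operatorname{tr}\big[(I-P)D^{1/2}\Pi_\sigma\Pi_\sigma^\top D^{1/2}\big],
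$$
which equals $R(W)$ for $\Pi=I$.

Given a menu, apply one uniformly random signed permutation to the rows of all its tables, and select the table minimizing $R(W_j)$. The selection does not depend on the signs. As in Enoch and Dohmatob (2026), averaging over the signs removes the off-diagonal entries of $P$. What remains is
$$
\sum_ip_i\|\pi_{\sigma(i)}\|^2(1-h_i)\le R(W_j).
$$
Conversely, the supremum over languages is at least the average over $\sigma$ with $\Pi=I$. Hence
$$
r_d(N,b)=\inf_{\text{menus}}\mathbb E\min_jR(W_j),\qquad\sigma\text{ uniform}.\tag{2}
$$
The same argument gives the upper bound in (1). For the lower bound, take $\Pi=\theta I+(1-\theta)\mathbf1\mathbf1^\top/d$ with $\theta\ge0$ and $\theta^2=A-(1-A)/(d-1)$. Its rows have squared norm $A$, and $\Pi\Pi^\top\succeq\theta^2I$.

**Step 2: Selection.** In lower bounds we condition on the menu, so the rows of each $W_j$ are exchangeable. Enlarging a column space cannot increase $R$, and $R$ is continuous on matrices of rank $N$. We may therefore assume that any $N$ rows of each table are linearly independent.

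If $\log\mathbb E_\sigma e^{f(W)}\le\kappa$ for every such table, Jensen's inequality gives
$$
\mathbb E\max_jf(W_j)\le\log\sum_j\mathbb Ee^{f(W_j)}\le b+\kappa.\tag{3}
$$
The Donsker–Varadhan inequality gives the same bound on $\mathbb Ef(W)$ whenever $I(\sigma;\Omega)\le b$, as in Russo and Zou (2016). This justifies the remark after Proposition 2.

**Step 3: Properties of $B_q$.** Parametrize the graph of $B_q$ by $x=F_q(t)$ and $B_q=tF_q(t)$. Then
$$
\frac{dB_q}{dx}=-\frac{\sum_iq_i^2/(q_i+t)^2}{\sum_iq_i/(q_i+t)^2}.
$$
The fraction is a weighted mean of the $q_i$. Its derivative in $t$ is the covariance of $q_i$ and $-2/(q_i+t)$ under the same weights, which is nonnegative. Since $x$ decreases with $t$, the function $B_q$ is convex and nonincreasing. This remains true for its continuous extension to $[0,\infty)$. It is also nondecreasing in $q$, because $F_q$ is.

### A.2 Proof of Proposition 1

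**Step 1: The lower bound.** We show that, for every nonincreasing $q\ge0$ and every table as in A.1, Step 2,
$$
\mathbb ER_q(W)\ge B_q(N+1).\tag{4}
$$
We may assume that $q$ has at least $N+2$ positive entries, since otherwise the right side vanishes. Put
$$
G_{-i}=\sum_{j\ne i}q_jw_jw_j^\top,\qquad\tau_i=\frac1{w_i^\top G_{-i}^{-1}w_i}.
$$
The Sherman–Morrison formula gives $h_i=q_i/(q_i+\tau_i)$.

Exchanging $w_1$ and $w_i$ turns $G_{-i}$ into $G_{-1}+(q_1-q_i)w_iw_i^\top\succeq G_{-1}$. So $\tau_i$ stochastically dominates $\tau_1$, and
$$
\mathbb ER_q\ge\mathbb E\sum_i\frac{q_i\tau_1}{q_i+\tau_1}=\mathbb EB_q(F_q(\tau_1))\ge B_q(\mathbb EF_q(\tau_1)).
$$
For $i\ge2$, the matrix $G'=G_{-1}+q_iw_1w_1^\top$ is unchanged by the same exchange. Therefore
$$
\mathbb E\frac{q_i}{q_i+\tau_1}=q_i\,\mathbb Ew_1^\top G'^{-1}w_1=q_i\,\mathbb Ew_i^\top G'^{-1}w_i\le q_i\,\mathbb Ew_i^\top G_{-1}^{-1}w_i.
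$$
The right sides sum to $N$ over $i\ge2$, and the term $i=1$ of $F_q(\tau_1)$ is at most one. Thus $\mathbb EF_q(\tau_1)\le N+1$, which proves (4).

**Step 2: Conditioning a Gaussian table.** We next show that, for Gaussian $W$ and every $q\ge0$,
$$
\mathbb ER_q(W)\le B_q(N-1).\tag{5}
$$
Discard the zero weights, leaving $s$ rows. The cases $N=1$ and $s\le N$ are immediate, so assume $2\le N<s$.

Fix $i$. Rotate the columns so that $w_i=(\chi,0,\dots,0)$, where $\chi^2\sim\chi_N^2$. The other rows remain independent standard Gaussian vectors, independent of $\chi$. Condition on the last $N-1$ columns, and write $\mathbb E'$ for the conditional expectation.

Let $Q$ project onto the orthogonal complement of the last $N-1$ columns of $D_q^{1/2}W$, and put $\Gamma=D_q^{1/2}QD_q^{1/2}$. Then $\Gamma e_i=q_ie_i$, and $\Gamma$ has $s-N$ further positive eigenvalues $c_k$. If $y$ is the first column of $W$, then
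$$
Y:=y^\top\Gamma y=q_i\chi^2+\sum_kc_kg_k^2,\qquad h_i=\frac{q_i\chi^2}{Y},\qquad R_q=\operatorname{tr}\Gamma-\frac{y^\top\Gamma^2y}{Y},
$$
where the $g_k$ are independent standard normal variables. Set
$$
a=\mathbb E'[1/Y],\qquad\bar h=\mathbb E'h_i,\qquad\eta_k=\mathbb E'[c_kg_k^2/Y].
$$
The number $a$ is finite because $Y$ is a positive definite form in $s\ge3$ Gaussian variables. We have
$$
\sum_k\eta_k=1-\bar h,\qquad\mathbb E'R_q=q_i(1-\bar h)+\sum_kc_k(1-\eta_k).\tag{6}
$$

**Step 3: Two inequalities for quadratic forms.** Fix $k$ and let $Y'=Y-c_kg_k^2$. Let $\Xi=2\xi/Y'$, where $\xi$ is an independent standard exponential variable. Then $\Xi$ has conditional tail function $u\mapsto\mathbb E'e^{-uY'/2}$. Put $S=\sqrt{1+c_k\Xi}$.

Writing $1/Y=\frac12\int_0^\infty e^{-uY/2}du$ and integrating out $g_k$ gives
$$
c_ka=\mathbb E'\!\int_0^\Xi\frac{c_k\,du}{2(1+c_ku)^{1/2}}=\mathbb E'S-1,\qquad
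\eta_k=\mathbb E'\!\int_0^\Xi\frac{c_k\,du}{2(1+c_ku)^{3/2}}=1-\mathbb E'\frac1S.
$$
Jensen's inequality yields $1-\eta_k\ge1/(1+c_ka)$, that is,
$$
\eta_k\le c_ka(1-\eta_k).\tag{7}
$$
Gaussian integration by parts in $g_k$, followed by (7), gives
$$
2\,\mathbb E'[c_kg_k^2/Y^2]=a-\eta_k/c_k\ge a\eta_k.
$$
Integration by parts in the $N$ Gaussian variables that make up $\chi^2$ now gives
$$
\frac{\bar h}{q_i}=Na-2\,\mathbb E'\frac{q_i\chi^2}{Y^2}=(N-2)a+2\sum_k\mathbb E'\frac{c_kg_k^2}{Y^2}\ge(N-1-\bar h)\,a.\tag{8}
$$
All these integrands are bounded by constant multiples of $1+1/Y$, so they are integrable.

**Step 4: Closing the fixed point.** By (6), (7) and (8),
$$
\mathbb E'R_q\ge(1-\bar h)\Big(q_i+\frac1a\Big)\ge(N-1)\,q_i\,\frac{1-\bar h}{\bar h}.
$$
Equivalently, $1-\bar h\le t'/(q_i+t')$ with $t'=\mathbb E'R_q/(N-1)$. The right side is concave in $t'$, so
$$
\mathbb E(1-h_i)\le\frac{t}{q_i+t},\qquad t:=\frac{\mathbb ER_q}{N-1}>0.
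$$
Multiplying by $q_i$ and summing gives $(N-1)t\le tF_q(t)$. Hence $t\le\nu_q(N-1)$, which is (5). Together with (4) and A.1, Step 1, this proves the proposition. $\square$

### A.3 Proof of Proposition 2

For a set $U$ of indices, write $q^U=\prod_{i\in U}q_i$, and let $W_U$ be the corresponding rows of $W$.

**Step 1: Part (a).** We may assume $m\ge N+2$. Exchanging two rows of $W$ is a perturbation of rank at most one. The two column spaces of $D_q^{1/2}W$ therefore share a subspace of dimension $N-1$, and their projectors differ by $uu^\top-vv^\top$ for unit vectors $u,v$. Thus $R_q$ changes by at most $q_1$.

Reveal $\sigma(1),\dots,\sigma(m)$ in turn; these values determine $R_q$. Two choices for the next value can be coupled by a transposition, so each martingale increment lies in an interval of length $q_1$. Hoeffding's lemma, (4) and $R\ge R_q$ give
$$
\log\mathbb Ee^{\theta(B_q(N+1)-R)}\le m\theta^2q_1^2/8\qquad(\theta>0).
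$$
Apply (3) and optimize over $\theta$.

**Step 2: A bound on principal minors.** Let $P$ correspond to the weights $p$, and let $G=W^\top DW$. We claim that, for every $U\subseteq[m]$,
$$
\mathbb E\det P_{UU}\le\prod_{i\in U}\frac{Np_i}{T(2m)}.\tag{9}
$$
Minors of order above $N$ vanish, so let $U=\{i_1,\dots,i_k\}$ with $1\le k\le N$. Take distinct indices $j_1,\dots,j_k>m$, and call their set $V$. Define
$$
G_{-U}=\sum_{j\notin U}p_jw_jw_j^\top,\qquad G'=G_{-U}+\sum_{l\le k}p_{j_l}w_{i_l}w_{i_l}^\top.
$$
Then $0\prec G_{-U}\preceq G'\preceq G$. Moreover, $G'$ is unchanged when $w_{i_l}$ and $w_{j_l}$ are exchanged for all $l$. Hence
$$
\begin{aligned}
\frac{\mathbb E\det P_{UU}}{p^U}=\mathbb E\det(W_UG^{-1}W_U^\top)&\le\mathbb E\det(W_UG'^{-1}W_U^\top)\\
&=\mathbb E\det(W_VG'^{-1}W_V^\top)\le\mathbb E\det(W_VG_{-U}^{-1}W_V^\top).
\end{aligned}
$$
Multiply by $p^V$ and sum over the ordered tuples $(j_1,\dots,j_k)$.

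On the left, summing one index at a time shows that the weights $p^V$ total at least $T(2m)^k$. On the right, each $p^V\det(W_VG_{-U}^{-1}W_V^\top)$ is a principal minor of the same projector of rank $N$. The principal minors of order $k$ of such a projector sum to $\binom Nk$. The right side therefore totals at most $k!\binom Nk\le N^k$, which proves (9).

**Step 3: Part (b).** Let $P_m$ be the leading $m\times m$ block of $P$, and let $X=\operatorname{tr}P_m$. Each eigenvalue $\lambda$ of $P_m$ lies in $[0,1]$, so $\zeta^\lambda\le1+\zeta\lambda$. By (9),
$$
\mathbb E\zeta^X\le\mathbb E\det(I+\zeta P_m)=\sum_{U\subseteq[m]}\zeta^{|U|}\,\mathbb E\det P_{UU}\le\prod_{i\le m}\Big(1+\frac{\zeta Np_i}{T(2m)}\Big).
$$
By (3), the selected table has $\mathbb EX\le x$. We also have $\sum_{i\le m}p_ih_i\le1-T(X)$ and $\sum_{i>m}p_ih_i\le Np_m$. Thus $R\ge T(X)-Np_m$, and the claim follows because $T$ is convex and nonincreasing.

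**Step 4: Regret and a ratio of determinants.** By the Cauchy–Binet formula,
$$
Z(q):=\det(W^\top D_qW)=\sum_{|U|=N}q^U\det(W_U)^2.
$$
Put $t=1/p_M$, $q_i=\min(p_i,p_M)$ and $\Gamma=D-DWG^{-1}W^\top D$. Then $\Gamma\succeq0$ and $\operatorname{tr}\Gamma=R$.

Let $\tilde p_i=p_i/(1+tp_i)$, so that $\tilde p_i\ge q_i/2$. The matrix determinant lemma gives
$$
\frac{\det(I+t\Gamma)}{\prod_i(1+tp_i)}=\frac{Z(\tilde p)}{Z(p)}\ge2^{-N}\frac{Z(q)}{Z(p)}.
$$
The matrix $D-\Gamma$ has rank $N$. By Weyl's inequalities, the decreasing eigenvalues of $\Gamma$ satisfy $\lambda_j\ge p_{N+j}$, where $p_i=0$ for $i>d$. Consequently $1+t\lambda_j\le(1+tp_{N+j})e^{t(\lambda_j-p_{N+j})}$, and
$$
\det(I+t\Gamma)\le e^{t(R-T(N))}\prod_{i>N}(1+tp_i).
$$
Combining the last two displays gives
$$
e^{t(T(N)-R)}\le\frac{(2p_M)^N}{p^{[N]}}\cdot\frac{Z(p)}{Z(q)}.\tag{10}
$$

**Step 5: Part (c).** The numbers $\mu(U)=\mathbb E[q^U\det(W_U)^2/Z(q)]$ form a probability distribution on sets of size $N$. It is invariant under permutations of $[M]$, because $q$ is constant there. With $z_i=p_i/p_M\ge1$ for $i\le M$,
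$$
\mathbb E\frac{Z(p)}{Z(q)}=\sum_U\mu(U)\,z^{U\cap[M]}.
$$
Draw $U$ from $\mu$, and complete $U\cap[M]$ uniformly at random to an $N$-subset of $[M]$. This cannot decrease the product, and the completed set is uniform.

Writing $\mathsf e_N$ for the elementary symmetric polynomial of degree $N$, we obtain
$$
\mathbb E\frac{Z(p)}{Z(q)}\le\frac{\mathsf e_N(p)}{p_M^N\binom MN}.
$$
Moreover,
$$
\mathsf e_N(p)\le p_N^N\prod_i\Big(1+\frac{p_i}{p_N}\Big)\le2^Np^{[N]}e^{T(N)/p_N}.
$$
Since $\binom MN\ge(M/N)^N$, inequality (10) yields
$$
\log\mathbb Ee^{t(T(N)-R)}\le\frac{T(N)}{p_N}-N\log\frac M{4N}.
$$
Apply (3). $\square$

### A.4 Proof of Proposition 3

We use (2). Draw a table by treating each token independently. With probability $k/M$, the token is *hashed*: its row is $e_l$, for a uniform bucket $l\in[k]$. Otherwise its row is zero in the first $k$ coordinates and standard Gaussian in the other $N-k$.

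Call the table *good* if the top $k$ tokens are hashed to distinct buckets and no token of rank $k+1,\dots,M$ is hashed. This event has probability
$$
\frac{k!}{M^k}\Big(1-\frac kM\Big)^{M-k}\ge\Big(\frac{k}{e^2M}\Big)^k.
$$
Let the menu consist of $\lfloor e^b\rfloor\ge e^b/2$ independent tables, and select the first good one. The probability that none is good is at most the last term of the proposition. In that case we use $R\le1$.

Conditioning on goodness affects neither the Gaussian entries nor the tokens of rank above $M$. The regret splits into a hashed part and a Gaussian part.

In each bucket, predict the target of its top token. That token has zero error, and every other token in the bucket has squared error $2$. The hashed part therefore has mean at most $2kT(M)/M$.

The remaining tokens have weights dominated by $p^{(k)}$. By (5) and monotonicity in the weights, their mean regret is at most the first term of the proposition. When $k=N$, predicting zero gives the same bound. $\square$

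### A.5 Proof of Theorem 4

Whenever $b-k\log(e^2M/k)\ge cN$ for a fixed $c>0$, the last term of Proposition 3 is eventually below $e^{-d}$, because $N/\log d\to\infty$. It is then negligible in every estimate below.

**Step 1: Parts (i) and (ii), upper bound on $K$.** Put
$$
L=\frac{T(N)}{Np_N},\qquad\ell=\log L,\qquad k_0=\min(N,b/\ell).
$$
Integral comparison gives $L\sim(d/N)^{1-\alpha}/(1-\alpha)$ for $\alpha<1$, and $L\sim\log(d/N)$ for $\alpha=1$. So both parts assert that $K\sim k_0$. We have $\ell\to\infty$, $\ell=O(\log(d/N))$ and $k_0\ge N/\ell\to\infty$.

Apply Proposition 2(b) with
$$
m=\lceil N\ell^{2/\alpha}\rceil,\qquad\delta=N/m,\qquad\zeta=\delta^4\,\frac{T(2m)}{Np_N}.
$$
Here $m=o(d)$ and $T(2m)\sim T(N)$, so $\log\zeta\sim\ell$. Using $\log(1+u)\le\sqrt u$ and $(N/i)^\alpha\le m/i$,
$$
\sum_{i\le m}\log\big(1+\delta^4(N/i)^\alpha\big)\le\delta^2\sum_{i\le m}\sqrt{m/i}\le2\delta N=o(b).
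$$
Thus $x\sim b/\ell$, while $Np_m\le Np_N/\ell^2$. On $[0,N]$ the slope of $T$ is at most $-p_N$. Hence
$$
K\le\min(N,\ x+N/\ell^2)=(1+o(1))k_0.
$$

**Step 2: Parts (i) and (ii), lower bound on $K$.** Fix $\varepsilon\in(0,1)$. Apply Proposition 3 with
$$
k=\lfloor(1-\varepsilon)k_0\rfloor,\qquad M=\min(d,\lceil NL\ell^2\rceil).
$$
Since $M/k=O(L\ell^3)$, eventually $k\log(e^2M/k)\le(1-\varepsilon/2)b$.

The middle term of the proposition vanishes if $M=d$. Otherwise it is at most $2T(N)/(L\ell^2)=2Np_N/\ell^2$. Therefore $T(K)\le T(k)+3Np_N/\ell^2$, and $K\ge k-3N/\ell^2$. Letting $\varepsilon\downarrow0$ proves (i) and (ii).

**Step 3: Stability of the fixed point.** Suppose now that $\alpha>1$ or $N\asymp d$, and write $\nu=\nu(N)$. In both cases $T(\lfloor N/2\rfloor)=O(Np_N)$. The inequality $N=F(\nu)\le N/2+T(\lfloor N/2\rfloor)/\nu$ then gives $\nu=O(p_N)$.

For a small fixed $c_0>0$, we have $N'=\lfloor(1+c_0)N\rfloor\le d$. The inequality $N\ge N'p_{N'}/(p_{N'}+\nu)$ gives the reverse bound. Thus $\nu\asymp p_N$.

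The terms $N/2<i\le N$ show that $-F'(t)\ge cN/\nu$ on $[\nu/2,3\nu/2]$, for a constant $c>0$. Hence, for $0<\varepsilon\le1/2$,
$$
F((1-\varepsilon)\nu)\ge N+c\varepsilon N,\qquad F((1+\varepsilon)\nu)\le N-c\varepsilon N.\tag{11}
$$
In particular, $B(N-1)\sim B(N)\asymp Np_N$.

**Step 4: Part (iii).** For $\alpha>1$ we have $H_{d,\alpha}\asymp1$ and $T(k)\le kp_k/(\alpha-1)$. In Proposition 2(c), take $M=\lceil Ne^{b/N+c_\alpha}\rceil$, which is at most $d$ by hypothesis. The bracket is at least $N$, so
$$
r_d(N,b)-T(N)\ge Np_M\asymp N^{1-\alpha}e^{-\alpha b/N}.
$$
For $b\le4N$, the matching upper bound follows from $r_d(N,b)\le B(N-1)=O(N^{1-\alpha})$.

For $b>4N$, apply Proposition 3 with $k=N$ and $M=\lfloor Ne^{b/N-4}\rfloor\in[N,d]$. Then $b-N\log(e^2M/N)\ge2N$, and
$$
r_d(N,b)-T(N)\le\frac{2Np_M}{\alpha-1}+e^{-d}=O\big(N^{1-\alpha}e^{-\alpha b/N}\big).
$$

**Step 5: Part (iv), when $b=o(N)$.** Proposition 1 and Step 3 give $r_d(N,b)\le(1+o(1))B(N)$.

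For the lower bound, fix $\varepsilon\in(0,1/2)$ and a large integer $\Lambda$. Let $m=\min(d,\Lambda N)$. Set $q_i=\min(p_i,\Lambda p_N)$ for $i\le m$, and $q_i=0$ otherwise. At most $N$ weights are capped, so for $t=(1-\varepsilon)\nu$,
$$
F(t)-F_q(t)\le\frac{Nt}{\Lambda p_N}+\frac{T(m)}t.
$$
If $\alpha>1$, then $T(m)=O(\Lambda^{1-\alpha}Np_N)$. If $N\asymp d$, then $T(m)=0$ for large $\Lambda$. In either case we can fix $\Lambda$ so that the right side is at most $c\varepsilon N/2$.

By (11), eventually $F_q(t)\ge N+1$, and so $B_q(N+1)\ge(1-\varepsilon)N\nu$. Proposition 2(a) gives
$$
r_d(N,b)\ge(1-\varepsilon)N\nu-\Lambda p_N\sqrt{\Lambda Nb/2}=(1-\varepsilon-o(1))B(N).
$$
Since $\varepsilon$ is arbitrary, $r_d(N,b)\sim B(N)$.

**Step 6: Part (iv), the converse.** Suppose that $b\ge\varepsilon N$ along a subsequence, for some $\varepsilon>0$. Fix an integer $\Lambda$ such that $M=\min(d,\Lambda N)$ satisfies $2T(M)/M\le\nu/4$. For a small fixed $\delta>0$, put $k=\lfloor\delta N\rfloor$ and $t=(1+\delta/4)\nu$. By (11),
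$$
F_{p^{(k)}}(t)\le F(t)-k+\frac{kt}{p_k}\le N-k-\frac{c\delta N}4+O(\delta^{1+\alpha}N).
$$
Choose $\delta$ so small that this is eventually at most $N-k-1$, and that $\delta\log(e^2\Lambda/\delta)\le\varepsilon/2$. Then $B_{p^{(k)}}(N-k-1)\le(N-k)t$ and $b-k\log(e^2M/k)\ge\varepsilon N/2$. Proposition 3 gives
$$
r_d(N,b)\le(N-k)\Big(1+\frac\delta4\Big)\nu+\frac{k\nu}4+e^{-d}\le\Big(1-\frac\delta2+o(1)\Big)B(N)
$$
along the subsequence. Hence $r_d(N,b)\not\sim B(N)$. $\square$
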